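\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Supersolutions and complex hypercontractivity]{Supersolutions and complex hypercontractivity under curvature conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For all $1<p\le q<\infty$ we determine the complex times $z$ at which the diffusion semigroup of every complete weighted Riemannian manifold satisfying $CD(1,\infty)$ is a contraction from $L^p$ to $L^q$. When $p$ and $q$ lie on the same side of $2$ and $|\Im z|\le \pi/2$, these are exactly the times found by Weissler and Epperson for the Ornstein--Uhlenbeck semigroup. In all other cases, factorisation through $L^2$ is optimal. We also show that under $CD(0,n)$ the $L^p\to L^p$ norm of the semigroup, at any complex time with positive real part, is at most its value on $\R^n$. Both bounds persist in the presence of a magnetic field and a nonnegative potential, and both come from a closure property of supersolutions.
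\end{abstract}
\maketitle

\section{Introduction}

Let $\gamma$ be the standard gaussian measure on $\R^d$, and consider the Ornstein--Uhlenbeck semigroup $T_z=e^{z(\Delta-x\cdot\nabla)}$ at complex times with $\Re z\ge0$. For $1<p\le q<\infty$, the theorem of Weissler \cite{Weissler} and Epperson \cite{Epperson} says that $T_z$ is a contraction from $L^p(\gamma)$ to $L^q(\gamma)$ if and only if
\begin{equation}\label{e:WE}
\big|(p-2)e^{2z}-(q-2)\big|\le p\,e^{2\Re z}-q .
\end{equation}
For real $z$ this is Nelson's hypercontractivity theorem \cite{Nelson}. For $\Im z=\pi/2$ and $q=p'$ it is Beckner's sharp Hausdorff--Young inequality \cite{Beckner}. Nelson's inequality is known to need only a lower bound on curvature. Our aim is to find out exactly how much of the complex theorem shares this feature.

Throughout, $M$ is a complete connected Riemannian manifold without boundary, $\mathrm{d}\mu=e^{-V}\mathrm{dvol}$ with $V$ smooth, $L=\Delta-\nabla V\cdot\nabla$ and $P_t=e^{tL}$. We write $\Gamma(f)=|\nabla f|^2$ and $\Gamma_2(f)=\frac12L\Gamma(f)-\nabla f\cdot\nabla Lf$. The condition $CD(c,n)$ means that
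\[
\Gamma_2(f)\ge c\,\Gamma(f)+\tfrac1n(Lf)^2
\]
for all smooth real $f$. Under $CD(1,\infty)$ the measure $\mu$ is finite, and we normalise it to have mass one. Given a real vector field $A\in L^2_{\rm loc}$ and a function $0\le U\in L^1_{\rm loc}$, let
\[
H=(\nabla-iA)^*(\nabla-iA)+U
\]
be the self-adjoint operator on $L^2(\mu)$ obtained by closing its quadratic form on $C_c^\infty(M)$. The case of main interest is $H=-L$. Operator bounds on $L^p$ refer to complex-valued functions in $L^2\cap L^p$.

\begin{theorem}\label{t:main}
Let $1<p\le q<\infty$ and $z=s+iy$ with $s\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{e:WE} holds at every point of the segment joining $s$ to $s+iy$.
\item[(ii)] On every $M$ satisfying $CD(1,\infty)$, and for every $H$ as above,
\[
\|e^{-zH}f\|_{L^q(\mu)}\le\|f\|_{L^p(\mu)} .
\]
\item[(iii)] For every smooth $V$ on $\R$ with $V''\ge1$, the operator $e^{zL}$ is a contraction from $L^p(\mu)$ to $L^q(\mu)$.
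\end{enumerate}
\end{theorem}

As a function of $y$, the left-hand side of \eqref{e:WE} is even, $\pi$-periodic and monotone on $[0,\pi/2]$. Hence (i) amounts to
\begin{equation}\label{e:cases}
\begin{array}{ll}
\text{condition \eqref{e:WE} at $z$} & \text{if $(p-2)(q-2)>0$ and $|y|\le\pi/2$,}\\[3pt]
e^{2s}\ge\max\{q-1,\frac1{p-1}\}\qquad & \text{if $(p-2)(q-2)>0$ and $|y|\ge\pi/2$,}\\[3pt]
e^{2s}\ge\frac{q-1}{p-1} & \text{if $p\le2\le q$.}
\end{array}
\end{equation}
In the first case, then, the whole gaussian theorem is a consequence of curvature. The other two conditions are those obtained by factorising through $L^2$. In particular, no part of the improvement over Nelson's time expressed by the Hausdorff--Young inequality survives. We shall see that it is destroyed by arbitrarily small $C^2$ perturbations of the gaussian potential on $\R$.

The first case of \eqref{e:cases} follows from a weighted inequality. It controls the oscillatory operator $e^{-zH}$ by positive ones, as the diamagnetic inequality does for real times.

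\begin{theorem}\label{t:weighted}
Assume $CD(1,\infty)$. Let $2<p\le q<\infty$, and let $z$ satisfy \eqref{e:WE} and $|\Im z|<\pi/2$. Put
\[
\alpha=\frac q{q-2},\qquad e^{2a}=\frac{q-2}{p-2},\qquad t=\frac12\int\frac{|\mathrm{d}Y|}{|Y|},
\]
where the integral is over the segment joining $q-2$ to $(p-2)e^{2z}$. Then
\begin{equation}\label{e:weighted}
\int|e^{-zH}f|^2\,v^{1/\alpha}\dd\mu\le\int|f|^2\,P_a\big[(P_tv)^{1/\alpha}\big]\dd\mu
\end{equation}
for all $f\in L^2(\mu)$ and all nonnegative $v\in C_c^\infty(M)$.
\end{theorem}

The method is also sensitive to dimension. For $1<p<\infty$ and $0\le\vartheta<\pi/2$, put $\kappa=2/\max\{p,p'\}$. If $\cos\vartheta\ge1-\kappa$, let $C_p(\vartheta)=1$. Otherwise the equation $\sqrt{1+\rho^2}-\rho\sin\vartheta=1-\kappa$ has two roots $0<\rho_0<\rho_1$, and we let
\[
C_p(\vartheta)=\bigg(\frac{1+\sqrt{1+\rho_1^2}}{1+\sqrt{1+\rho_0^2}}\,\Big(\frac{\rho_0}{\rho_1}\Big)^{\kappa}\bigg)^{1/4}.
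\]
Finally, let $C_1(\vartheta)=C_\infty(\vartheta)=(\cos\vartheta)^{-1/2}$.

\begin{theorem}\label{t:dim}
Assume $CD(0,n)$ with $n<\infty$. For every $H$ as above, $1\le p\le\infty$ and $\Re z>0$,
\[
\|e^{-zH}\|_{L^p(\mu)\to L^p(\mu)}\le C_p(|\arg z|)^n .
\]
Equality holds for $H=-\Delta$ on $\R^n$, for all such $p$ and $z$.
\end{theorem}

For example, on a complete $n$-manifold with nonnegative Ricci curvature, the $L^1$ operator norm of $e^{-zH}$ is at most $(|z|/\Re z)^{n/2}$. Bounds with unspecified constants, of order $(|z|/\Re z)^{n|1/2-1/p|}$ or slightly larger, are known consequences of gaussian heat kernel estimates \cite{CCO,CS,Davies}. Contractivity in the sector where $C_p=1$ is due to Bakry \cite{Bakry89} for diffusions and to Liskevich and Perelmuter \cite{LP} for symmetric submarkovian semigroups. Theorem \ref{t:dim} supplies the sharp constant outside that sector.

Weissler proved that \eqref{e:WE} is necessary, and that it is sufficient except possibly when $\frac32<p\le q<2$ or $2<p\le q<3$. Epperson completed the theorem, and other proofs were given by Lieb \cite{Lieb} and Janson \cite{Janson}. These arguments depend on the central limit theorem or on the linear structure of gaussian space. For real times, the extension to $CD(1,\infty)$ is due to Bakry and \'Emery \cite{BE}, through Gross's equivalence with the logarithmic Sobolev inequality \cite{Gross}. That inequality is not enough for complex times; see Proposition \ref{p:LSI}.

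We start instead from the work of Aoki, Bennett, Bez, Machihara, Matsuura and Shiraki \cite{ABBMMS}. They observed that, under $CD(c,\infty)$, the map $u\mapsto(P_a[u^{1/\alpha}])^\beta$ preserves supersolutions of the diffusion equation when $\beta-1=e^{2ca}(\alpha-1)>0$. Related closure properties appear in \cite{BB,BNT}. We use the functions $P_a[u^{1/\alpha}]$ as weights in an $L^2$ energy estimate, in the tradition of Aronson \cite{Aronson}, Davies \cite{Davies} and Grigor'yan \cite{Grigoryan}. What makes the estimate sharp is that it is run along a suitable curve in the complex plane, on which $a$ may increase and then decrease.

Section \ref{s:abstract} sets up the monotone quantity. In Section \ref{s:positive} we apply it to prove Theorem \ref{t:weighted} and the implication (i)$\Rightarrow$(ii). As (ii)$\Rightarrow$(iii) is trivial, Theorem \ref{t:main} is completed by the examples in Section \ref{s:OU}. Theorem \ref{t:dim} is proved in Section \ref{s:dim}, and Section \ref{s:further} concerns the logarithmic Sobolev inequality.

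\section{The abstract argument}\label{s:abstract}

\subsection{Preliminaries}
Assume $CD(c,\infty)$ for some $c\in\R$. We use two standard facts (see \cite{BGL}). The diffusion generated by $L$ does not explode, and Bakry's gradient bound
\begin{equation}\label{e:gradient}
\sqrt{\Gamma(P_tk)}\le e^{-ct}P_t\big[\sqrt{\Gamma(k)}\big]
\end{equation}
holds for smooth bounded Lipschitz functions $k$.

Let $\mathcal W$ be the class of smooth positive functions $k$ for which $k$, $1/k$, $\Gamma(k)$ and $Lk$ are bounded. It is stable under real powers. For $k\in\mathcal W$, the function $P_tk$ is smooth on $[0,\infty)\times M$, and Dynkin's formula gives $\partial_tP_tk=LP_tk=P_tLk$. With \eqref{e:gradient}, this shows that $P_tk\in\mathcal W$, with bounds locally uniform in $t\ge0$.

The first part of the next lemma is the estimate underlying \cite{ABBMMS}. The second is a form of an inequality of Bakry and Ledoux \cite{BL}; see also \cite{BBG}.

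\begin{lemma}\label{l:fisher}
Let $k\in\mathcal W$, $a>0$ and $w=P_ak$. Under $CD(c,\infty)$,
\begin{equation}\label{e:fisher1}
P_a\Big[\frac{\Gamma(k)}k\Big]\ge e^{2ca}\,\frac{\Gamma(w)}w .
\end{equation}
Under $CD(0,n)$, for every $\lambda\in\R$,
\begin{equation}\label{e:fisher2}
P_a\Big[\frac{\Gamma(k)}k\Big]\ge\lambda^2\,\frac{\Gamma(w)}w+(1-\lambda^2)Lw-\frac{n(\lambda-1)^2}{2a}\,w .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{e:fisher1} follows from \eqref{e:gradient} and the Cauchy--Schwarz inequality. For \eqref{e:fisher2}, let $k_r=P_{a-r}k$ for $0\le r\le a$. Let $\phi$ be affine with $\phi(0)=\lambda$ and $\phi(a)=1$, and put
\[
F(r,\cdot)=\phi(r)^2\Big(\frac{\Gamma(k_r)}{k_r}-Lk_r\Big)+\frac n2\,r\,(\phi')^2k_r .
\]
The bracket equals $-k_rL\log k_r$, and applying $\partial_r+L$ to it gives $2k_r\Gamma_2(\log k_r)$. Therefore
\[
(\partial_r+L)F\ge\frac2n\,k_r\Big(\phi\,L\log k_r-\frac n2\phi'\Big)^2\ge0 .
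\]
Since $F$ is bounded and the diffusion does not explode, It\^o's formula gives $F(0,\cdot)\le P_a[F(a,\cdot)]$. This is \eqref{e:fisher2}.
\end{proof}

\subsection{The closure property along a path}
Fix $\alpha>1$ and $v\in\mathcal W$. Let $a$ and $t$ be nonnegative $C^1$ functions of $\tau\in[\tau_0,\tau_1]$ with $t'\ge0$. No sign is imposed on $a'$. Define
\begin{equation}\label{e:w}
w(\tau,\cdot)=P_{a(\tau)}\big[(P_{t(\tau)}v)^{1/\alpha}\big]\in\mathcal W .
\end{equation}
By the chain rule, $k=(P_tv)^{1/\alpha}$ satisfies $\partial_tk=Lk+(\alpha-1)\Gamma(k)/k$. All these terms are bounded, so we may differentiate under $P_a$ to get
\[
\partial_\tau w=(a'+t')Lw+(\alpha-1)\,t'\,P_a\Big[\frac{\Gamma(k)}k\Big].
\]
In particular $\partial_\tau w$ is bounded. Lemma \ref{l:fisher} now shows that $w$ is a supersolution in the sense that
\begin{equation}\label{e:super}
\partial_\tau w\ge\sigma Lw+\delta\,\frac{\Gamma(w)}w-\nu w .
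\end{equation}
Under $CD(c,\infty)$ we may take
\begin{equation}\label{e:coeff1}
\sigma=a'+t',\qquad\delta=(\alpha-1)e^{2ca}\,t',\qquad\nu=0 .
\end{equation}
Under $CD(0,n)$ we may take, for any $\lambda=\lambda(\tau)$,
\begin{equation}\label{e:coeff2}
\delta=(\alpha-1)\lambda^2t',\qquad\sigma=a'+\alpha t'-\delta,\qquad\nu=(\alpha-1)\,t'\,\frac{n(\lambda-1)^2}{2a},
\end{equation}
where $\lambda=1$ and $\nu=0$ at points with $a=0$.

\subsection{The monotone quantity}

\begin{proposition}\label{p:monotone}
Suppose that the weight \eqref{e:w} satisfies \eqref{e:super} with continuous real coefficients $\sigma,\delta,\nu$ depending only on $\tau$, where $\delta\ge0$. Let $\zeta:[\tau_0,\tau_1]\to\mathbb C$ be a $C^1$ path from $0$ to $z$ such that $\Re\zeta'\ge0$ and
\begin{equation}\label{e:disc}
|\zeta'-\sigma|^2\le2\delta\Re\zeta' .
\end{equation}
Then, for every $f\in L^2(\mu)$,
\[
Q(\tau)=\exp\Big(\int_{\tau_0}^\tau\nu\Big)\int\big|e^{-(z-\zeta(\tau))H}f\big|^2\,w(\tau,\cdot)\dd\mu
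\]
is nondecreasing.
\end{proposition}

\begin{proof}
Write $\nabla_A=\nabla-iA$, and let
\[
\mathfrak h(g_1,g_2)=\int\big(\nabla_Ag_1\cdot\overline{\nabla_Ag_2}+Ug_1\overline{g_2}\big)\dd\mu
\]
be the form of $H$. For $g\in C_c^\infty(M)$ we have $\nabla|g|^2=2\Re(\bar g\nabla_Ag)$ and $\nabla_A(wg)=w\nabla_Ag+g\nabla w$. Integrating the term $Lw$ by parts and using $U\ge0$, we obtain
\begin{align*}
&\int\Big(\sigma Lw+\delta\frac{\Gamma(w)}w\Big)|g|^2\dd\mu+2\Re\big[\zeta'\,\mathfrak h(g,wg)\big]\\
&\qquad\ge\int\Big(2(\Re\zeta')\,w|\nabla_Ag|^2+2\Re\big[(\zeta'-\sigma)\,\bar g\,\nabla_Ag\cdot\nabla w\big]+\delta\frac{\Gamma(w)}w|g|^2\Big)\dd\mu .
\end{align*}
The last integrand is nonnegative by \eqref{e:disc}. Since $w\in\mathcal W$, multiplication by $w$ is bounded on the form domain of $H$, and the first line is continuous in $g$ for the form norm. So the first line is nonnegative for every $g$ in the form domain.

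As $w$ is bounded, we may assume by density that $f$ lies in the domain of $H$. Note that $\Re(z-\zeta)\ge0$. By the spectral theorem, $g=e^{-(z-\zeta)H}f$ stays in the domain of $H$ and is $C^1$ in $\tau$ with values in $L^2(\mu)$, with $\partial_\tau g=\zeta'Hg$. Thus $Q'$ is a positive multiple of
\[
\int(\partial_\tau w+\nu w)|g|^2\dd\mu+2\Re\big[\zeta'\,\mathfrak h(g,wg)\big],
\]
which is nonnegative by \eqref{e:super} and the previous paragraph.
\end{proof}

The conclusion remains true when $v$ in \eqref{e:w} is a nonnegative function in $C_c^\infty(M)$ and the coefficients are given by \eqref{e:coeff1} or \eqref{e:coeff2}. To see this, apply the proposition to $v+\varepsilon\in\mathcal W$ and let $\varepsilon\to0$.

\section{Positive curvature}\label{s:positive}

\subsection{Proof of Theorem \ref{t:weighted}}
For $0\le\tau\le1$ put
\begin{equation}\label{e:XY}
X=(1-\tau)q+\tau p\,e^{2\Re z},\qquad Y=(1-\tau)(q-2)+\tau(p-2)e^{2z}.
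\end{equation}
Condition \eqref{e:WE} says precisely that $|Y'|\le X'$. Since $|\Im z|<\pi/2$, the segment $Y$ avoids $(-\infty,0]$. Since $p\le q$, the inequality $|Y|\le(1-\frac2q)X$ holds at both endpoints, and hence on $[0,1]$ by convexity. Using the principal argument, we may therefore define smooth functions $\zeta$, $a$ and $t$ by
\begin{equation}\label{e:path}
e^{2\Re\zeta}=\frac{X-|Y|}2,\qquad\Im\zeta=\frac12\arg Y,\qquad e^{2a}=\frac{q-2}2\cdot\frac{X-|Y|}{|Y|},
\end{equation}
and $t(\tau)=\int_0^\tau|N|$, where $N=Y'/(2Y)$.

The bound on $|Y|$ gives $a\ge0$. The path $\zeta$ runs from $0$ to $z$. The functions $a$ and $t$ vanish at $\tau=0$ and take the values in the statement of the theorem at $\tau=1$. Moreover,
\[
2\Re\zeta'=\frac{X'-|Y|'}{X-|Y|}\ge0 .
\]

We use the coefficients \eqref{e:coeff1} with $c=1$. As $Y=(q-2)e^{2(\zeta-a)}$, we have $\zeta'-a'=N$, and so $\zeta'-\sigma=N-|N|$. As $\alpha-1=2/(q-2)$, we have $\delta=|N|(X-|Y|)/|Y|$. Consequently
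\[
2\delta\Re\zeta'=|N|\,\frac{X'-|Y|'}{|Y|}\ge|N|\,\frac{|Y'|-|Y|'}{|Y|}=2|N|\big(|N|-\Re N\big)=|\zeta'-\sigma|^2 .
\]
Proposition \ref{p:monotone} gives $Q(0)\le Q(1)$, which is \eqref{e:weighted}. \qed

\subsection{Proof that (i) implies (ii)}
Suppose first that $2<p\le q$ and $|y|<\pi/2$. Put $\beta=p/(p-2)$, so that $\beta-1=e^{2a}(\alpha-1)$ in the notation of Theorem \ref{t:weighted}. Under $CD(1,\infty)$ this relation makes $P_a$ a contraction from $L^\alpha(\mu)$ to $L^\beta(\mu)$ \cite{BE,Gross}. Hence \eqref{e:weighted} and H\"older's inequality give
\[
\int|e^{-zH}f|^2v^{1/\alpha}\dd\mu\le\|f\|_p^2\,\big\|(P_tv)^{1/\alpha}\big\|_\alpha=\|f\|_p^2\,\|v^{1/\alpha}\|_\alpha .
\]
Since $\alpha$ is conjugate to $q/2$, taking the supremum over $v$ proves (ii) in this case.

Taking $z$ real and letting $p\downarrow2$, we find that $e^{-sH}$ is a contraction from $L^2$ to $L^q$ when $q\ge2$ and $e^{2s}\ge q-1$. By duality it is a contraction from $L^p$ to $L^2$ when $p\le2$ and $e^{2s}\ge1/(p-1)$. Since $e^{-iyH}$ is unitary, this proves (ii) when $p\le2\le q$. As $\|f\|_2\le\|f\|_p$ for $p\ge2$, it also proves (ii) when $2<p\le q$ and $|y|\ge\pi/2$.

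Finally, condition \eqref{e:WE} characterises the contractivity of $T_z$, so it is invariant under $(p,q,z)\mapsto(q',p',\bar z)$. The case $p\le q<2$ therefore follows by taking adjoints. \qed

\section{Perturbations of the Ornstein--Uhlenbeck semigroup}\label{s:OU}

In this section $L=\partial_x^2-x\partial_x$ on $\R$, and $L_V=\partial_x^2-V'\partial_x$. Write $[f,g]=\int fg\dd\gamma$; each $T_z$ is symmetric for this bilinear pairing. For $\xi\in\mathbb C$ put
\[
e_\xi(x)=e^{\xi x-\xi^2/2},\qquad\varphi_\xi=e^{-|\xi|^2/2}e_\xi .
\]
Then $T_ze_\xi=e_{e^{-z}\xi}$, $\|\varphi_\xi\|_2=1$ and $|\varphi_\xi|=\varphi_{\Re\xi}$. Gaussian integration gives
\begin{gather}
\log\|e_\xi\|_r=\tfrac r2(\Re\xi)^2-\tfrac12\Re(\xi^2),\label{e:norm}\\
\int e_{\xi_1}e_{\xi_2}e^{i\eta x}\dd\gamma=\exp\big(\xi_1\xi_2+i\eta(\xi_1+\xi_2)-\tfrac12\eta^2\big).\label{e:triple}
\end{gather}

\subsection{The construction}
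The group $T_{iy}$ rotates the wave packets $\varphi_\xi$ in phase space. A weak oscillating potential reverses the momentum of a small part of a packet, and that part then retraces its path. It is only polynomially small in $|\xi|$, whereas the relevant $L^p$ norms are exponentially small.

\begin{proposition}\label{p:example}
Let $z=s+iy$ with $s\ge0$ and $y\notin\frac\pi2\mathbb Z$. Assume that either
\begin{enumerate}
\item[(I)] $1<p\le2\le q<\infty$, $y>0$ and $e^{2s}<\frac{q-1}{p-1}$, or
\item[(II)] $2<p\le q<\infty$, $y>\pi/2$ and $e^{2s}<q-1$.
\end{enumerate}
Then there are smooth potentials $V_R$ such that, as $R\to\infty$,
\[
\|V_R''-1\|_\infty\to0\qquad\text{and}\qquad\|e^{zL_{V_R}}\|_{L^p\to L^q}\to\infty .
\]
The norms are taken with respect to the invariant probability measure of $L_{V_R}$.
\end{proposition}

\begin{proof}
Let $\theta=0$ in case (I) and $\theta=\pi/2$ in case (II). Put
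\[
m=\frac{y-\theta}2,\qquad\xi=Re^{i\theta},\qquad\eta=2R\sin m,\qquad\varepsilon=R^{-3},
\]
and note that $\sin m\ne0$. We take $R$ large, and all implicit constants are independent of $R$.

\emph{The potential.} Let
\[
G(x)=\int_{1/2}^1e^{-\eta^2(1-r^2)/2}\cos(\eta rx)\,\frac{\mathrm dr}r,\qquad h=1-\varepsilon G,\qquad V_R=\frac{x^2}2-2\log h .
\]
We have $|G|\le1$, $|G'|\le|\eta|$ and $|G''|\le\eta^2$, so $V_R''=1+O(R^{-1})$. On $e^{-\eta^2(1-r^2)/2}\cos(\eta rx)$ the operator $L$ acts as $-r\partial_r$. Hence $LG=-\cos(\eta x)+e^{-3\eta^2/8}\cos(\eta x/2)$, and
\[
\Phi:=\frac{Lh}h=\varepsilon\cos(\eta x)+O(\varepsilon^2)
\]
uniformly on $\R$. Put $S_z=e^{z(L-\Phi)}$. Since $(L-\Phi)(hf)=hL_{V_R}f$, we have $e^{zL_{V_R}}f=h^{-1}S_z(hf)$. The invariant measure of $L_{V_R}$ is a multiple of $h^2\gamma$, and $h\to1$ uniformly. So it suffices to prove that $\|S_z\|_{L^p(\gamma)\to L^q(\gamma)}\to\infty$.

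\emph{The test functions.} For $r\ge0$ let $\psi_r=e^{-R^2/2}e_{Re^r}$, so that $T_r\psi_r=\varphi_R$. In case (I), write $s=s_1+s_2$ with $s_1,s_2\ge0$ and
\[
(p-1)e^{2s_1}\le1,\qquad(q'-1)e^{2s_2}\le1,
\]
where at least one inequality is strict. Take $f=\psi_{s_1}$ and $g=\psi_{s_2}$. In case (II), take $s_1=0$, $s_2=s$, $f=\varphi_\xi=e^{iRx}$ and $g=\psi_s$. In both cases \eqref{e:norm} gives
\begin{equation}\label{e:small}
\|f\|_p\|g\|_{q'}\le e^{-c_0R^2}
\end{equation}
for some $c_0>0$. We shall show that $|[S_zf,g]|\gtrsim R^{-4}$, which completes the proof.

\emph{Expansion in $\varepsilon$.} As $\psi_r>0$ and $\|\Phi\|_\infty=O(\varepsilon)$, the Feynman--Kac formula gives
\[
S_{s_1}f=\varphi_\xi+E_1,\qquad S_{s_2}g=\varphi_R+E_2,\qquad|E_1|+|E_2|\lesssim\varepsilon\varphi_R ,
\]
with $E_1=0$ in case (II). The Dyson expansion gives, in the operator norm of $L^2(\gamma)$,
\[
S_{iy}=T_{iy}-i\varepsilon\int_0^yT_{i(y-t)}\cos(\eta x)\,T_{it}\dd t+O(\varepsilon^2).
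\]
Since $[S_zf,g]=[S_{iy}S_{s_1}f,S_{s_2}g]$, it follows that
\[
[S_zf,g]=[T_{iy}\varphi_\xi,\varphi_R+E_2]+[E_1,T_{iy}\varphi_R]-i\varepsilon J+O(\varepsilon^2),
\]
where
\[
J=\int_0^y\big[\cos(\eta x)\,T_{it}\varphi_\xi,\;T_{i(y-t)}\varphi_R\big]\dd t .
\]
Recall that $\xi=R$ whenever $E_1\neq0$. The first two terms in the expansion are therefore bounded by a constant times
\[
\int|T_{iy}\varphi_\xi|\,\varphi_R\dd\gamma=[\varphi_{R\cos2m},\varphi_R]=e^{-R^2(1-\cos2m)^2/2}=O(\varepsilon^2).
\]
Thus $[S_zf,g]=-i\varepsilon J+O(R^{-6})$.

\emph{The main term.} Put $u=t-(y+\theta)/2$. The two wave packets in $J$ have parameters $Re^{-im}e^{-iu}$ and $Re^{-im}e^{iu}$. Let $\Lambda=4ie^{-im}\sin m$, so that $\Re\Lambda=4\sin^2m>0$. Then \eqref{e:triple} yields
\[
J=\frac12e^{iR^2\sin2m}\int_{-(y+\theta)/2}^{(y-\theta)/2}\Big(e^{-\Lambda R^2(1-\cos u)}+e^{-\Lambda R^2(1+\cos u)}\Big)\dd u .
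\]
The interval of integration contains $0$ because $y>\theta$, and its endpoints are not multiples of $\pi$. Away from the multiples of $\pi$ the integrand is exponentially small. By Laplace's method, each multiple of $\pi$ in the interval makes the same contribution $(1+o(1))\sqrt{2\pi/\Lambda}\,R^{-1}$ to the integral. Hence $|J|\gtrsim R^{-1}$, and $|[S_zf,g]|\gtrsim R^{-4}$.
\end{proof}

\subsection{Proof that (iii) implies (i)}
Suppose that (i) fails. If \eqref{e:WE} fails at $z$ itself, then $V=x^2/2$ violates (iii). Otherwise, by \eqref{e:cases}, complex conjugation and duality, we may assume that (I) or (II) holds. Choose $\lambda>1$ so close to $1$ that the same condition holds for $\lambda z$, and such that $\lambda y\notin\frac\pi2\mathbb Z$.

Proposition \ref{p:example} provides $V_R$ with $V_R''\ge1/\lambda$ for which $e^{\lambda zL_{V_R}}$ is not a contraction from $L^p$ to $L^q$. The potential $V(x)=V_R(\sqrt\lambda\,x)$ satisfies $V''\ge1$, and a dilation conjugates $L_V$ to $\lambda L_{V_R}$. So (iii) fails, and Theorem \ref{t:main} is proved. \qed

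\section{Finite dimension}\label{s:dim}

\subsection{Proof of the bound in Theorem \ref{t:dim}}
By duality we may assume $p>2$, the case $p=2$ being trivial. Let $\vartheta=|\arg z|$. If $\vartheta>0$, then as $p\to\infty$ we have $\rho_0\sim\kappa/\sin\vartheta$ and $\sqrt{1+\rho_1^2}\to1+2\tan^2\vartheta$. So $C_p(\vartheta)\to C_\infty(\vartheta)$, and we may also assume $p<\infty$. Condition \eqref{e:disc} is invariant under conjugation of $\zeta$, so it is enough to construct the path when $\arg z=\vartheta$.

Put $\kappa=2/p$ and $\alpha=1/(1-\kappa)$. We shall apply Proposition \ref{p:monotone} with $a(\tau_0)=a(\tau_1)=t(\tau_0)=0$. For nonnegative $v\in C_c^\infty(M)$, it then gives
\[
\int|e^{-zH}f|^2v^{1/\alpha}\dd\mu\le e^{\int\nu}\int|f|^2(P_{t(\tau_1)}v)^{1/\alpha}\dd\mu\le e^{\int\nu}\|f\|_p^2\,\|v^{1/\alpha}\|_\alpha ,
\]
and therefore
\begin{equation}\label{e:normbound}
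\|e^{-zH}\|_{L^p\to L^p}^2\le\exp\int_{\tau_0}^{\tau_1}\nu .
\end{equation}

If $\cos\vartheta\ge1-\kappa$, take $a=0$, $t=|z|\tau$ and $\zeta=z\tau$ on $[0,1]$. Then $\nu=0$, and \eqref{e:disc} reduces to $|z|\le\alpha\Re z$, which holds.

Now let $\cos\vartheta<1-\kappa$. For $\tau\in[\tau_0,\tau_1]=[\rho_0,\rho_1]$ put
\[
B=\sqrt{1+\tau^2},\qquad\chi=B-\tau\sin\vartheta,\qquad\ell=\frac{|z|}{(\rho_1-\rho_0)\cos\vartheta}.
\]
By strict convexity $0<\chi\le1-\kappa$, with $\chi=1-\kappa$ exactly at the endpoints. Define
\[
W=\ell\tau,\qquad K=\frac{\kappa W}{1-\chi},\qquad a=W-K,\qquad t=\frac{K-K(\rho_0)}\alpha,\qquad\lambda=\frac WK .
\]
Then $a\ge0$, and $a$ vanishes exactly at the endpoints, where $\lambda=1$. We have $(\alpha-1)t'=\kappa K'$ and $\chi-\tau\chi'=1/B$. So the first coefficient in \eqref{e:coeff2} is
\[
\delta=\frac{\kappa K'W^2}{K^2}=-\ell\tau^2\Big(\frac{1-\chi}\tau\Big)'=\ell\Big(1-\frac1B\Big).
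\]
In particular $t'>0$. The other two coefficients are $\sigma=W'-\delta=\ell/B$ and
\[
\nu=\frac n2\cdot\frac{\kappa K'(W-K)}{K^2}=\frac n2\Big(\frac\delta W-\kappa\frac{K'}K\Big)=\frac n2\big(\log(1+B)-\kappa\log K\big)' .
\]
As $K(\rho_1)/K(\rho_0)=\rho_1/\rho_0$, the right-hand side of \eqref{e:normbound} equals $C_p(\vartheta)^{2n}$.

It remains to give the path. Put
\begin{equation}\label{e:omega}
\omega=-\ell\big(\tau+ie^{i\vartheta}(1+B)\big),\qquad\zeta=\omega(\rho_0)-\omega .
\end{equation}
Since $B(\rho_1)-B(\rho_0)=(\rho_1-\rho_0)\sin\vartheta$, we have $\zeta(\rho_1)=\ell(\rho_1-\rho_0)e^{i\vartheta}\cos\vartheta=z$. Also $\zeta'=\ell(1+ie^{i\vartheta}\tau/B)$ has positive real part. Finally, $\sigma+\delta=\ell$ gives
\[
|\zeta'-\sigma|^2-2\delta\Re\zeta'=|\zeta'-\ell|^2-\ell^2+\sigma^2=\ell^2\Big(\frac{\tau^2}{B^2}-1+\frac1{B^2}\Big)=0 .
\]
So \eqref{e:disc} holds, and the bound follows. \qed

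\subsection{Equality on euclidean space}
For $p=1,\infty$, the norm of $e^{z\Delta}$ is the $L^1$ norm of the complex heat kernel, which is $(\cos\vartheta)^{-n/2}$. For every $p$ the norm is at least the $L^2$ operator norm, which is $1$. By duality and conjugation, only the case $2<p<\infty$, $\arg z=\vartheta$, $\cos\vartheta<1-\kappa$ remains.

From \eqref{e:omega} and $\tau^2=B^2-1$ we compute
\[
|\omega|^2=2\ell^2(1+B)\chi,\qquad\Re\frac1\omega=\frac{1-\chi}{2\ell\tau\chi}>0 .
\]
Let $\omega_j=\omega(\rho_j)$, so that $\omega_0=\omega_1+z$. For $f=e^{-|x|^2/(4\omega_1)}$ we have $e^{z\Delta}f=(\omega_1/\omega_0)^{n/2}e^{-|x|^2/(4\omega_0)}$. Since $\chi(\rho_0)=\chi(\rho_1)$,
\[
\frac{\|e^{z\Delta}f\|_p}{\|f\|_p}=\Big|\frac{\omega_1}{\omega_0}\Big|^{n/2}\bigg(\frac{\Re(1/\omega_1)}{\Re(1/\omega_0)}\bigg)^{n/(2p)}=C_p(\vartheta)^n .
\]
This completes the proof of Theorem \ref{t:dim}. \qed

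\section{Further remarks}\label{s:further}

By Gross's theorem, the conclusion of Theorem \ref{t:main} for real times requires only the logarithmic Sobolev inequality
\begin{equation}\label{e:LSI}
\operatorname{Ent}_\mu(f^2)\le2\int\Gamma(f)\dd\mu .
\end{equation}
For complex times, \eqref{e:LSI} cannot replace the curvature condition.

\begin{proposition}\label{p:LSI}
Let $2<p=q<\infty$, and suppose that equality holds in \eqref{e:WE} with $0<\Im z<\pi/2$. There is a nonnegative $b\in C_c^\infty(\R)$ with the following property. The diffusion on $L^2(\gamma)$ with $\Gamma(f)=(1+b)|f'|^2$ satisfies \eqref{e:LSI}, but its semigroup at time $z$ is not a contraction on $L^p(\gamma)$.
\end{proposition}

\begin{proof}
For any $b\ge0$, inequality \eqref{e:LSI} is inherited from the case $b=0$. Take $X$, $Y$ and $\zeta$ from \eqref{e:XY} and \eqref{e:path}. Define $r(\tau)>2$ by $X=re^{2\Re\zeta}$, so that $Y=(r-2)e^{2\zeta}$. The line containing the segment $Y$ misses the origin. Hence $\zeta'\ne0$, and $1-2/r=|Y|/X$ is not constant. As $r(0)=r(1)=p$, we have $r'>0$ on some interval.

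Since $|Y'|=X'$, there is $\xi\ne0$ with $Y'\xi=-X'\bar\xi$. Then $\eta=\frac12(X\bar\xi+Y\xi)$ does not depend on $\tau$. Put $\xi_\tau=\xi e^{\zeta(\tau)}$ and $\eta_\tau=\eta e^{-\zeta(\tau)}$. Then
\[
m(\tau):=\xi_\tau+\eta_\tau=r\Re\xi_\tau
\]
is real. Because $r>2$ and $\xi_\tau\neq0$, this identity forces $\xi_\tau\ne\eta_\tau$. So $m'=\zeta'(\xi_\tau-\eta_\tau)$ never vanishes, and $m$ is strictly monotone. By \eqref{e:norm}, $\log\|e_{\xi_\tau}\|_{r(\tau)}=\frac12\Re(\xi\eta)$ is constant. Differentiating it gives
\begin{equation}\label{e:sign}
\Re(\zeta'\xi\eta)=-\tfrac12r'(\Re\xi_\tau)^2 .
\end{equation}

For $R>0$ let $f=e_{R\xi_1}$ and $g=e_{R\eta_0}$, so that $T_{z-\zeta}f=e_{R\xi_\tau}$ and $T_\zeta g=e_{R\eta_\tau}$. The function $g$ is a multiple of $|T_zf|^{p-2}\overline{T_zf}$, and $\|T_zf\|_p=\|f\|_p$. Therefore $|[T_zf,g]|=\|f\|_p\|g\|_{p'}$.

Choose an open interval $I\subset(0,1)$ on which $r'>0$ and $m\ne0$. Let $b_0\ge0$ be a nonzero smooth function supported in $m(I)$. Let $P^\varepsilon$ be the semigroup corresponding to $b(x)=\varepsilon b_0(x/R)$. Differentiating $[T_{z-\zeta}f,P^\varepsilon_\zeta g]$ in $\tau$ gives
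\[
[P_z^\varepsilon f,g]-[T_zf,g]=-\varepsilon\int_0^1\zeta'\int b_0(x/R)\,\partial_x(T_{z-\zeta}f)\,\partial_x(P^\varepsilon_\zeta g)\dd\gamma\dd\tau .
\]
As $\varepsilon\downarrow0$, the functions $P^\varepsilon_\zeta g$ stay bounded in $H^1(\gamma)$, uniformly in $\tau$, and converge to $T_\zeta g$ in $L^2(\gamma)$. They therefore converge weakly in $H^1(\gamma)$. The measure $e_{R\xi_\tau}e_{R\eta_\tau}\gamma$ is $[T_zf,g]$ times the translate of $\gamma$ by $Rm(\tau)$. So \eqref{e:sign} yields
\[
\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0^+}\log\big|[P_z^\varepsilon f,g]\big|=\frac{R^2}2\int_0^1r'(\Re\xi_\tau)^2\int b_0\Big(m(\tau)+\frac xR\Big)\dd\gamma(x)\dd\tau .
\]
As $R\to\infty$, the inner integral tends to $b_0(m(\tau))$, which vanishes outside $I$. Hence the derivative is positive for large $R$. For such $R$ and small $\varepsilon>0$, we conclude that $|[P_z^\varepsilon f,g]|>\|f\|_p\|g\|_{p'}$.
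\end{proof}

\begin{remark}
Along the path, $e^{2a}=(q-2)/(r-2)$. The obstruction in Proposition \ref{p:LSI} therefore lies on the stretch where $a$ decreases. This is the stretch on which the proof of Theorem \ref{t:weighted} uses the closure property to undo part of the smoothing already applied to the weight.
\end{remark}

\end{document}
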